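# How Many Lotteries Does It Take to Elicit a Distortion Riskmetric? Upper and Lower Bounds for Fixed Menus

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how large a menu of lotteries must be for an agent's ranking of it to reveal his or her distortion riskmetric. The lotteries may be designed freely, but they are fixed before the agent answers. Liu, Liu and Wei (2026) proved that a finite menu exists for every finite candidate class. We show that the worst case over classes of $L$ candidates, no two of them positive multiples of each other, lies between $\lfloor L/4\rfloor+2$ and $\lfloor L/4\rfloor+4$ lotteries. We then consider coherent distortion risk measures whose distortion functions have slope at most $\Lambda$, and require accuracy $\delta\le1/4$ in the uniform norm. For $2\le\Lambda\le\exp(\delta^{-2})$, the smallest menu for this whole class has size $\Theta((\log\Lambda/\delta)^{2/3})$. For its subclasses with $L$ members and $2\le\Lambda\le1/\delta$, the worst-case size is $\min\{L,\ \delta^{-1/2}+\log L,\ \delta^{-2/3}\}$, up to powers of $\log(1/\delta)$.

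## 1. Introduction

Before a robo-advisor can optimize on behalf of a client, it has to learn how the client evaluates risk. Distortion riskmetrics (Wang et al. 2020) are a convenient model because they include Value-at-Risk, Expected Shortfall (ES) and many deviation measures. Preferences are usually inferred from choices between lotteries. Cheng et al. (2023) elicit a spectral risk measure and an unknown cost from three-outcome lotteries, and show by compactness that finitely many questions give any prescribed accuracy. Chen and Liu (2026) estimate utility functions from choices with response error, and Zhang et al. (2026) design adaptive questions for shortfall risk based on cumulative prospect theory. Liu, Liu and Wei (2026), henceforth LLW, identify a distortion riskmetric among $L$ candidates from noisy choices.

The method of LLW draws its questions from a pool prepared in advance. Their Theorem 1 provides finitely many lotteries on which a given candidate disagrees with every nonproportional candidate at distance at least $\delta$ from it. The construction spends two lotteries per rival, and so up to $L(L-1)$ lotteries to serve all candidates. Their experiments use 100 stocks for 19 candidates. The size of such a menu is a different resource from the number of questions. Each lottery has to be designed and explained once, and it can then be compared with all the others. With unlimited repetition, the agent's ranking of the menu is exactly what preference comparisons can reveal.

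In this paper, we bound the necessary menu size in terms of the two parameters $L$ and $\delta$ of that theorem. Our contribution can be summarized as follows.

(i) Every class of $L$ nonzero candidates, no two of them positive multiples of each other, is separated by $\lfloor L/4\rfloor+4$ lotteries. Some classes of mean–ES mixtures require $\lfloor L/4\rfloor+2$ (Theorem 1).

(ii) For coherent distortion functions with slope at most $\Lambda$, where $2\le\Lambda\le\exp(\delta^{-2})$ and $\delta\le1/4$, a menu of order $(\log\Lambda/\delta)^{2/3}$ determines every preference to accuracy $\delta$. This order is necessary, even for a suitable finite subclass (Theorem 2). Menus of two-outcome lotteries and sure amounts need at least order $\log\Lambda/\delta$.

(iii) For subclasses with $L$ members and $\Lambda\le1/\delta$, we find the worst-case size up to logarithmic factors. It passes through four regimes as $L$ grows (Theorem 3).

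Several of our tools have a history. Orderings induced by linear functions were counted by Cover (1967), and Nguyen et al. (2011) reconstruct a finite-dimensional vector from the ordering of its linear measurements. The dimension count in Proposition 2 is the one for planar direction networks (Whiteley 1996). The rate $M^{-3/2}$ behind (ii) is familiar from widths of Sobolev classes, where the $M$ measurements are exact real numbers (Kashin 1977, Pinkus 1985). Our multiscale and projection arguments come from that theory. The point of (ii) is that a ranking alone attains this rate, with the optimal dependence on $\Lambda$. We also use the polynomial matrices of Kautz and Singleton (1964) and DeVore (2007), as applied to coordinate estimation by Nelson et al. (2014). The counting in Proposition 7 follows the pattern of Erdős and Newman (1977) for additive bases.

The rest of the paper is organized as follows. Section 2 defines menus. Section 3 treats general finite classes. Section 4 treats coherent classes at a prescribed accuracy, and Section 5 concludes.

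## 2. Notation and Preliminaries

Let $(\Omega,\mathcal F,\mathbb P)$ be atomless. A *lottery* is a bounded random loss. Let $\mathcal H$ be the set of functions $h:[0,1]\to\mathbb R$ of bounded variation with $h(0)=0$. The distortion riskmetric of $h\in\mathcal H$ is
$$
\rho_h(X)=\int_{-\infty}^0\big(h(\mathbb P(X\ge x))-h(1)\big)\,dx+\int_0^\infty h(\mathbb P(X\ge x))\,dx .
$$
It is linear in $h$. If $0\le X\le1$, then $|\rho_g(X)-\rho_h(X)|\le\|g-h\|_\infty$. Throughout, $\log$ is the natural logarithm, and $c,C$ are positive universal constants that may change from line to line.

**Definition 1.** A *menu* of size $M\ge1$ is a list of lotteries $X_1,\dots,X_M$. It *separates* $g$ and $h$ if there are $k,l$ such that
$$
\rho_g(X_k)<\rho_g(X_l),\qquad \rho_h(X_k)>\rho_h(X_l).
$$
It *$\delta$-resolves* a class $\mathcal C\subset\mathcal H$ if it separates all $g,h\in\mathcal C$ with $\|g-h\|_\infty\ge\delta$.

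For $\Lambda\ge2$, let
$$
\mathcal S_\Lambda=\{h\in\mathcal H:\ h\text{ is concave and nondecreasing},\ h(1)=1,\ h(t)\le\Lambda t\text{ for all }t\}.
$$
These functions are continuous and generate the coherent distortion risk measures with spectrum bounded by $\Lambda$. For $1\le u\le\Lambda$, the function $e_u(t)=\min\{ut,1\}$ belongs to $\mathcal S_\Lambda$ and generates ES at level $1-1/u$. The *mean–ES mixtures* are
$$
h_\lambda=(1-\lambda)e_1+\lambda e_2,\qquad \lambda\in[0,1].
$$
The value $\rho_{h_\lambda}(X)$ is affine in $\lambda$, and $\|h_\lambda-h_{\lambda'}\|_\infty=|\lambda-\lambda'|/2$.

A *form* is a finite sum $f(h)=\sum_t a_th(t)$ with $t\in(0,1]$ and real coefficients. The following lemma allows us to build menus from forms.

**Lemma 1.** *For any forms $f_1,\dots,f_M$, there are finitely supported lotteries $X_1,\dots,X_M$ with $\rho_h(X_k)-\rho_h(X_l)=f_k(h)-f_l(h)$ for all $h\in\mathcal H$ and all $k,l$.*

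*Proof of Lemma 1.* Write $f_k(h)=\sum_{t\in E}a_{k,t}h(t)$ with a common finite set $E$. Let $a=\max_{k,t}|a_{k,t}|$, let $U$ be uniform on $(0,1)$, and set
$$
X_k=\sum_{t\in E}(a_{k,t}+a)\mathbf 1_{\{U\le t\}} .
$$
For each $t\in E$, the function $x\mapsto\mathbb P(X_k\ge x)$ on $(0,\infty)$ equals $t$ on an interval of length $a_{k,t}+a$. Elsewhere it vanishes. Hence $\rho_h(X_k)=f_k(h)+a\sum_{t\in E}h(t)$. ∎

## 3. Separating Menus for Finite Candidate Classes

### 3.1. Setup

Positive multiples of a distortion function rank all lotteries alike. We therefore call a class *admissible* if its members are nonzero and no two are positive multiples of each other. Monotonicity is not required. Let $M^*(L)$ be the least $M$ such that, for every admissible class with at most $L$ members, some menu of size $M$ separates all its pairs.

### 3.2. Construction Method

The next proposition shows that, apart from four reference lotteries, each lottery can account for four candidates.

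**Proposition 1.** *For an admissible class $\{h_1,\dots,h_L\}$, there is a menu of at most $\lfloor L/4\rfloor+4$ finitely supported lotteries that separates all pairs. It can be chosen so that no candidate is indifferent between two of its lotteries.*

*Proof of Proposition 1.* Choose a finite set $E\subset(0,1]$ on which no $h_i$ vanishes identically and on which nonproportional candidates remain nonproportional. Choose forms $\alpha,\beta$ supported on $E$ such that $\alpha(h_i)\ne0$ for all $i$, and
$$
\alpha(h_i)\beta(h_j)\ne\alpha(h_j)\beta(h_i)
$$
whenever $h_i,h_j$ are nonproportional. This is possible because each condition excludes only the zeros of a nonzero polynomial in the coefficients.

Put $\lambda_i=\beta(h_i)/\alpha(h_i)$. We identify the affine function $F(\lambda)=a+b\lambda$ with the form $a\alpha+b\beta$, whose value at $h_i$ is $\alpha(h_i)F(\lambda_i)$. By Lemma 1, it suffices to construct a list of affine functions.

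Let $\theta_1<\dots<\theta_n$ be the distinct values of the $\lambda_i$. If $n=1$, the constants $\pm1$ suffice. Otherwise, set $B(\lambda)=\lambda-\theta_2$. Split $\theta_4,\theta_6,\dots$ into pairs, adding one new point different from all $\theta_k$ if necessary. There are at most $\lceil(\lfloor L/2\rfloor-1)/2\rceil=\lfloor L/4\rfloor$ pairs. For each pair $(s,s')$, let $P_{s,s'}$ be the affine function with
$$
P_{s,s'}(s)=0,\qquad P_{s,s'}(s')=B(s').
$$
For a small $\varepsilon>0$, the menu consists of all the $P_{s,s'}$ and the four functions $\pm\varepsilon$ and $B\pm\varepsilon$.

Since $B(s)$ and $B(s')$ are nonzero, $P_{s,s'}$ and $P_{s,s'}-B$ are nonconstant. They vanish at $s$ and $s'$, respectively. The differences between menu items include
$$
B\pm2\varepsilon,\qquad P_{s,s'}\pm\varepsilon,\qquad P_{s,s'}-B\pm\varepsilon .
$$
Thus, on each side of every even-indexed $\theta_k$, some difference changes sign at a point that tends to $\theta_k$ as $\varepsilon\to0$. Each interval $(\theta_k,\theta_{k+1})$ has an even-indexed endpoint. For small $\varepsilon$, each therefore contains such a sign change.

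If $\alpha(h_i)$ and $\alpha(h_j)$ have the same sign and $i\ne j$, admissibility gives $\lambda_i\ne\lambda_j$. A sign change between these values separates $h_i$ and $h_j$. If the signs are opposite, the two items $\pm\varepsilon$ separate them. Finally, a small generic perturbation of the constant terms preserves these strict inequalities and removes all ties. ∎

**Remark 1.** If the menu may depend on the target $h_i$, as the wording of LLW's Theorem 1 permits, then three lotteries suffice: take $\pm\varepsilon$ and $\lambda-\lambda_i$ above. A pool used for elicitation must serve all targets at once, which is why we study a common menu.

### 3.3. Lower Bound Analysis

Proposition 2 shows that the factor $1/4$ cannot be reduced, even for the simplest coherent preferences.

**Proposition 2.** *Let $m\ge1$. There is a class of $2m$ mean–ES mixtures such that every menu separating all its pairs has size $M$ with $2M-3\ge m$.*

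*Proof of Proposition 2.* Let $M$ be the largest integer with $2M-3<m$. Smaller menus can be padded, so it suffices to exclude this size. The case $M=1$ is trivial, and we assume $M\ge2$.

A menu defines affine functions $F_k(\lambda)=\rho_{h_\lambda}(X_k)=a_k+b_k\lambda$. Fix a list $\sigma$ of $m$ index pairs $(k_i,l_i)$ with $k_i\ne l_i$. When all denominators are nonzero, the corresponding crossing points are
$$
\theta_i=-\frac{a_{k_i}-a_{l_i}}{b_{k_i}-b_{l_i}},\qquad i=1,\dots,m .
$$
They do not change if we subtract $F_{l_1}$ from every $F_k$ and then divide by $b_{k_1}-b_{l_1}$. After this normalization, $a_{l_1}=b_{l_1}=0$ and $b_{k_1}=1$. The $\theta_i$ are then $m$ rational functions of $2M-3<m$ variables, so they are algebraically dependent. Hence a nonzero polynomial $R_\sigma$ satisfies $R_\sigma(\theta_1,\dots,\theta_m)=0$ for every such menu.

Let $R$ be the product of the finitely many $R_\sigma$. Choose a point of $(0,1)^m$ with distinct coordinates at which $R\ne0$. Around it, choose a box $\prod_i[s_i,s_i']\subset(0,1)^m$ whose sides are disjoint nondegenerate intervals and on which $R$ does not vanish.

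Consider the class $\{h_{s_i},h_{s_i'}:1\le i\le m\}$. A menu of size $M$ that separates $h_{s_i}$ from $h_{s_i'}$ for every $i$ has a crossing point in every $[s_i,s_i']$. This gives a zero of $R$ in the box, a contradiction. ∎

**Theorem 1.** *For every $L\ge2$,*
$$
\lfloor L/4\rfloor+2\ \le\ M^*(L)\ \le\ \lfloor L/4\rfloor+4 .
$$

*Proof of Theorem 1.* The upper bound is Proposition 1. For the lower bound, use Proposition 2 with $m=\lfloor L/2\rfloor$ and note that $\lceil(m+3)/2\rceil=\lfloor L/4\rfloor+2$. ∎

In particular, eight designed lotteries distinguish the 19 candidates in the experiments of LLW, and they satisfy the no-indifference condition in Assumption 1 of that paper.

## 4. Resolving Menus for Coherent Distortion Riskmetrics

### 4.1. Formulation

The hard class in Proposition 2 may contain very close candidates. We now require separation only at distance at least $\delta$. Throughout this section, $\Lambda\ge2$ and $0<\delta\le1/4$. Let $M(\mathcal C,\delta)$ be the least size of a menu that $\delta$-resolves $\mathcal C$, and define
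$$
M_\Lambda(L,\delta)=\max\{M(\mathcal C,\delta):\ \mathcal C\subset\mathcal S_\Lambda,\ |\mathcal C|\le L\}.
$$
A ranking can measure a number much more finely than the size of the menu suggests, as in a vernier scale.

**Example 1.** Take ten sure losses $k=0,\dots,9$. For $s=0,\dots,9$, add the lottery with equally likely losses $10-s/10$ and $-10-s/10$. Its risk under $h_\lambda$ is $10\lambda-s/10$. Comparing it with the sure loss $k$ compares $\lambda$ with $(10k+s)/100$. Thus 20 lotteries locate $\lambda$ in an interval of length $0.01$.

### 4.2. Construction Method

The following lemma lets many measurements share the same sure amounts.

**Lemma 2.** *Let $f_1,\dots,f_m$ be forms with $|f_i|\le R_i$ on $\mathcal S_\Lambda$, where $R_i>0$. Let $\varepsilon>0$ and $N=\sum_iR_i/\varepsilon$. There is a menu of size at most $m+1+2\sqrt{2N}$ that separates $g,h\in\mathcal S_\Lambda$ whenever $|f_i(g)-f_i(h)|>\varepsilon$ for some $i$.*

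*Proof of Lemma 2.* Constants are forms on $\mathcal S_\Lambda$, because $h(1)=1$. Put
$$
V=\lceil\sqrt{2N}\rceil,\qquad r_i=\Big\lceil\frac{2R_i}{\varepsilon V}\Big\rceil,\qquad F_i=\frac{f_i+R_i}{\varepsilon r_i}.
$$
Then $0\le F_i\le V$ on $\mathcal S_\Lambda$. Apply Lemma 1 to the constants $0,\dots,V-1$ and the forms $F_i-s/r_i$ for $1\le i\le m$ and $0\le s<r_i$. Their number is at most $V+m+2N/V\le m+1+2\sqrt{2N}$.

If $f_i(h)-f_i(g)>\varepsilon$, then $F_i(h)-F_i(g)>1/r_i$. The interval $(F_i(g),F_i(h))$ therefore contains a point $k+s/r_i$ with integers $0\le k<V$ and $0\le s<r_i$. The items $k$ and $F_i-s/r_i$ separate $g$ and $h$. ∎

We next choose what to measure. Let $J=\lceil\log_2\Lambda\rceil$. Divide $[0,1]$ into the *blocks* $[0,2^{-J}]$ and $[2^{-b},2^{1-b}]$, $b=1,\dots,J$. Dividing each block into $2^j$ equal intervals gives $n_j=(J+1)2^j$ *cells of depth $j$*. For a cell $I=[s,s']$, set
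$$
\gamma_I(h)=h\Big(\frac{s+s'}2\Big)-\frac{h(s)+h(s')}2 .
$$
Let $\gamma_j(h)\in\mathbb R^{n_j}$ collect these coefficients at depth $j$. For $g,h\in\mathcal S_\Lambda$, write $\Delta_j=\gamma_j(g)-\gamma_j(h)$.

**Lemma 3.** *For $g,h\in\mathcal S_\Lambda$, the vector $\gamma_j(h)$ is nonnegative, $\|\gamma_j(h)\|_1\le2^{-j}$, and*
$$
\|g-h\|_\infty\le\max_{1\le b\le J}|g(2^{-b})-h(2^{-b})|+\sum_{j\ge0}\|\Delta_j\|_\infty .
$$

*Proof of Lemma 3.* Let $h'$ be the right derivative, with $h'(1)=0$. Concavity gives
$$
0\le\gamma_I(h)\le\frac{|I|}4\big(h'(s)-h'(s')\big).
$$
By telescoping, the depth-$j$ coefficients in a block $[v,v']$ sum to at most $2^{-j}(v'-v)h'(v)/4$. For the first block, $(v'-v)h'(v)\le2^{-J}\Lambda\le1$. For any other block, $v'=2v$ and $vh'(v)\le2(h(v)-h(v/2))$, and these bounds sum to at most $2$. Hence $\|\gamma_j(h)\|_1\le\frac34\,2^{-j}$.

Now interpolate $g-h$ linearly at the endpoints of the depth-$j$ cells. The interpolants converge uniformly to $g-h$. The interpolant of depth $0$ has norm $\max_b|g(2^{-b})-h(2^{-b})|$. The interpolants of depths $j$ and $j+1$ differ by tents with disjoint supports, whose heights are the entries of $\Delta_j$. The triangle inequality completes the proof. ∎

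For the rest of this subsection, set
$$
T=\frac{J+1}{\delta},\qquad D=\lceil\log_2(8/\delta)\rceil,\qquad \varepsilon=\frac{\delta}{4(D+1)} .
$$
Proposition 3 reduces the design of a menu to the choice of test vectors at each depth.

**Proposition 3.** *Let $K\ge1$. For $0\le j<D$, let $\mathcal A_j\subset[-1,1]^{n_j}$ have at most $Kn_j$ elements. There is a menu of size at most*
$$
J+1+\sum_{j<D}|\mathcal A_j|+6(D+1)\sqrt{KT}
$$
*such that any $g,h\in\mathcal S_\Lambda$ that it does not separate satisfy*
$$
|\langle a,\Delta_j\rangle|\le\varepsilon\quad(a\in\mathcal A_j,\ j<D),\qquad
\|g-h\|_\infty\le\varepsilon+\frac\delta4+\sum_{j<D}\|\Delta_j\|_\infty . \tag{1}
$$

*Proof of Proposition 3.* Apply Lemma 2 to the $J$ forms $h(2^{-b})$, each bounded by $1$, and the forms $\langle a,\gamma_j(h)\rangle$, each bounded by $2^{-j}$. These bounds sum to at most $J+KD(J+1)$, so $N\le4K(D+1)^2T$. This gives the size and the first part of (1).

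The entries of $\gamma_j(g)$ and $\gamma_j(h)$ lie in $[0,2^{-j}]$. Therefore $\sum_{j\ge D}\|\Delta_j\|_\infty\le2^{1-D}\le\delta/4$, and Lemma 3 gives the second part. ∎

Our first choice of tests is explicit and serves the whole class.

**Proposition 4.** *We have $M(\mathcal S_\Lambda,\delta)\le C(J+T^{2/3})$.*

*Proof of Proposition 4.* Put $m=T^{2/3}$ and $x_j=n_j/m$. If $x_j\le1$, let $\mathcal A_j$ be the standard basis. These depths use at most $2m$ tests in total, and (1) gives $\|\Delta_j\|_\infty\le\varepsilon$.

Suppose that $x_j>1$ and $j<D$. Let $y_j=60\sqrt m\,x_j^{-1/4}$. Since $n_j<8T$, we have $x_j^2<64m$, and hence $y_j^4\ge mx_j=n_j$. By Bertrand's postulate, there is a prime $q\in[y_j,2y_j]$. As $q^4\ge n_j$, we can assign distinct polynomials $P_I$ of degree at most $3$ over $\mathbb F_q$ to the cells $I$ of depth $j$. Let $\mathcal A_j$ consist of the vectors
$$
a_{v,w}=\big(\mathbf 1_{\{P_I(v)=w\}}\big)_I,\qquad v,w\in\mathbb F_q .
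$$
Two distinct polynomials agree at no more than three points. Thus, for every cell $I$,
$$
\Big|\frac1q\sum_{v\in\mathbb F_q}\langle a_{v,P_I(v)},\Delta_j\rangle-(\Delta_j)_I\Big|\le\frac3q\|\Delta_j\|_1\le\frac{6\cdot2^{-j}}q .
$$
Since $2^{-j}=\delta\sqrt m/x_j$, an unseparated pair satisfies
$$
\|\Delta_j\|_\infty\le\varepsilon+\frac{\delta}{10}\,x_j^{-3/4}.
$$
The numbers $x_j$ double with $j$, so $\sum_{x_j>1}x_j^{-3/4}\le(1-2^{-3/4})^{-1}<5/2$. By (1),
$$
\|g-h\|_\infty\le(D+1)\varepsilon+\frac\delta4+\frac\delta4<\delta .
$$
Hence the menu $\delta$-resolves $\mathcal S_\Lambda$.

At a depth with $x_j>1$, we have $|\mathcal A_j|\le14400\,m\,x_j^{-1/2}\le14400\,n_j$. We may therefore take $K=14400$, and $\sum_j|\mathcal A_j|\le Cm$. Finally, $D\le C\log T$, so $(D+1)\sqrt T\le CT^{2/3}$. ∎

For a finite class, a few random tests at each depth suffice.

**Proposition 5.** *For $L\ge2$, we have $M_\Lambda(L,\delta)\le C\big(J+D\log L+D\sqrt T\big)$.*

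*Proof of Proposition 5.* Fix a class with at most $L$ members, and let $k=\lceil2\log_2L\rceil$. If $n_j\le k$, use the standard basis. Otherwise, draw $k$ independent uniform vectors from $\{-1,1\}^{n_j}$.

Reversing the sign at a coordinate where $|\Delta_j|$ is largest changes $\langle a,\Delta_j\rangle$ by $2\|\Delta_j\|_\infty$. Each draw therefore satisfies $|\langle a,\Delta_j\rangle|\ge\|\Delta_j\|_\infty$ with probability at least $1/2$. There are fewer than $2^k$ pairs of candidates. By the union bound, at each depth some choice satisfies
$$
\max_{a\in\mathcal A_j}|\langle a,\Delta_j\rangle|\ge\|\Delta_j\|_\infty
$$
for all pairs. Apply Proposition 3 with $K=1$. Every unseparated pair then has $\|g-h\|_\infty\le(D+1)\varepsilon+\delta/4<\delta$. ∎

### 4.3. Lower Bound Analysis

For an integer $n\ge1$, put $u_k=\Lambda^{k/n}$ for $k=0,\dots,n$. For $k=1,\dots,n$, define
$$
\psi_k=e_{(u_{k-1}+u_k)/2},\qquad \bar\psi_k=\tfrac12(e_{u_{k-1}}+e_{u_k}),\qquad \phi_k=\psi_k-\bar\psi_k .
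$$
Both $\psi_k$ and $\bar\psi_k$ belong to $\mathcal S_\Lambda$. The function $\phi_k$ vanishes outside $(1/u_k,1/u_{k-1})$, and these intervals are disjoint. Its peak is at $2/(u_{k-1}+u_k)$, so
$$
\|\phi_k\|_\infty=\frac{\Lambda^{1/n}-1}{2(\Lambda^{1/n}+1)}=\frac12\tanh\frac{\log\Lambda}{2n}. \tag{2}
$$
Using $\tanh x\ge\frac12\min\{x,1\}$ for $x\ge0$, we also have
$$
\delta_M:=\frac1{16\sqrt M}\tanh\frac{\log\Lambda}{4M}\ \ge\ \min\Big\{\frac1{32\sqrt M},\ \frac{\log\Lambda}{128M^{3/2}}\Big\}. \tag{3}
$$
The next proposition gives one finite class that defeats all menus of a given size.

**Proposition 6.** *For every $M\ge1$, there is a subclass of $\mathcal S_\Lambda$ with at most $(800M^4+1)^{4M}$ members that no menu of size $M$ can $\delta_M$-resolve.*

*Proof of Proposition 6.* Take $n=2M$, $d=4M$ and $Q=800M^4$. List $\psi_1,\dots,\psi_n,\bar\psi_1,\dots,\bar\psi_n$ as $g_1,\dots,g_d$. For $y$ in the probability simplex $\Sigma\subset\mathbb R^d$, write $g_y=\sum_ky_kg_k\in\mathcal S_\Lambda$. Our class is
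$$
\{g_y:\ y\in\Sigma,\ Qy\in\mathbb Z^d\}.
$$
Fix a menu $X_1,\dots,X_M$.

*Step 1: two mixtures with identical risk values.* The subspace
$$
W=\Big\{x\in\mathbb R^n:\ \sum_kx_k\rho_{\phi_k}(X_i)=0\text{ for }i=1,\dots,M\Big\}
$$
has dimension at least $n/2$. The orthogonal projection onto $W$ thus has a diagonal entry at least $1/2$, say the $k$-th. Its $k$-th column $v\in W$ satisfies $v_k=\|v\|_2^2\ge1/2$. For $x=v/\|v\|_1$, the Cauchy–Schwarz inequality gives
$$
x_k\ge\frac{\|v\|_2}{\sqrt n}\ge\frac1{2\sqrt M}.
$$
Let $y=(x^+,x^-)$ and $y'=(x^-,x^+)$, where $x^\pm$ are the positive and negative parts of $x$. Both points lie in $\Sigma$, and $g_y-g_{y'}=\sum_kx_k\phi_k$. Hence $g_y$ and $g_{y'}$ give the same risk to each lottery, while (2) gives $\|g_y-g_{y'}\|_\infty\ge4\delta_M$.

*Step 2: moving away from ties.* Each pair of lotteries defines a linear function
$$
\ell(w)=\rho_{g_w}(X_i)-\rho_{g_w}(X_{i'})=\sum_k\ell_kw_k .
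$$
Put $\omega_\ell=\max_k\ell_k-\min_k\ell_k$. If $\omega_\ell=0$, then $\ell$ is constant on $\Sigma$ and separates nothing. We discard these pairs.

Draw $z_1,\dots,z_{d-1}$ independently and uniformly from $[0,1/d]$, and set $z_d=1-\sum_{k<d}z_k$. For each remaining $\ell$, some $k<d$ has $|\ell_k-\ell_d|\ge\omega_\ell/2$. Thus $\ell(z)$ has a density bounded by $2d/\omega_\ell$, and
$$
\mathbb P\big(|\ell(y)+\ell(z)|\le\omega_\ell d/Q\big)\le4d^2/Q .
$$
There are at most $M^2/2$ pairs, and $2M^2d^2<Q$. We can therefore fix $z\in\Sigma$ such that $p=(y+z)/2$ and $p'=(y'+z)/2$ satisfy
$$
\ell(p)=\ell(p'),\qquad|\ell(p)|>\frac{\omega_\ell d}{2Q}
$$
for every remaining $\ell$. Moreover, $\|g_p-g_{p'}\|_\infty\ge2\delta_M$.

*Step 3: rounding.* Round $p$ and $p'$ to points of $\Sigma\cap Q^{-1}\mathbb Z^d$, changing each coordinate by at most $1/Q$. Each rounding error has coordinate sum zero and $\ell_1$-norm at most $d/Q$. It changes $\ell$ by at most $\omega_\ell d/(2Q)$, so the two rounded mixtures are not separated.

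Since $0\le g_k\le1$, each mixture moves by at most $d/(2Q)$ in the uniform norm. By (3) and $\Lambda\ge2$, we have $d/Q=1/(200M^3)\le\delta_M$. The rounded mixtures are therefore at distance at least $\delta_M$. ∎

Much smaller classes already force a menu of size about $\delta^{-1/2}$.

**Proposition 7.** *Let $L\ge2$, $m=\lfloor L/2\rfloor$ and $N=\lfloor1/(2\delta)\rfloor$. Then*
$$
M_\Lambda(L,\delta)\ge\min\Big\{\sqrt N,\ \frac m{4\log_2N}\Big\}.
$$

*Proof of Proposition 7.* Let $M=M_\Lambda(L,\delta)$, and suppose that $M^2<N$. The *cut set* of a menu is the set of $i\in\{1,\dots,N\}$ for which it separates $h_{(i-1)/N}$ and $h_{i/N}$. These two functions are at distance at least $\delta$. Two affine functions cross at most once, so a menu of size $M$ has a cut set with at most $\binom M2\le N/2$ elements.

Write $\rho_{h_\lambda}(X_k)=a_k+b_k\lambda$. The cut set is determined by the signs of $s=\binom M2(N+1)$ linear functions of the $2M$ variables $a_k,b_k$. Let $\nu(s,r)$ be the largest number of patterns in $\{-,0,+\}^s$ realized by $s$ linear functions of $r$ variables. A new function can split only those sign regions that meet its kernel, each into at most three parts. Hence
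$$
\nu(s,r)\le\nu(s-1,r)+2\nu(s-1,r-1),
$$
and induction gives $\nu(s,r)\le(2s+1)^r$. Since $2s+1\le N^2$, there are at most $N^{4M}$ cut sets.

Every tuple $(i_1,\dots,i_m)\in\{1,\dots,N\}^m$ specifies a class of at most $L$ functions, namely the $h_{(i_k-1)/N}$ and $h_{i_k/N}$. This class has a resolving menu of size $M$, so all entries of the tuple lie in one cut set. Counting tuples gives $N^m\le N^{4M}(N/2)^m$, that is, $m\le4M\log_2N$. ∎

### 4.4. Menu Size Analysis

Theorem 2 gives the exact order of the menu size for the whole coherent class. The same order is the worst case over its finite subclasses.

**Theorem 2.** *If $0<\delta\le1/4$ and $2\le\Lambda\le\exp(\delta^{-2})$, then*
$$
c\Big(\frac{\log\Lambda}\delta\Big)^{2/3}\le\max_{L}M_\Lambda(L,\delta)\le M(\mathcal S_\Lambda,\delta)\le C\Big(\frac{\log\Lambda}\delta\Big)^{2/3}.
$$

*Proof of Theorem 2.* The condition on $\Lambda$ gives
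$$
\log\Lambda\le(\log\Lambda/\delta)^{2/3}\le\delta^{-2}.
$$
Since $J+1\le C\log\Lambda$, the upper bound follows from Proposition 4. Let $M=\max_LM_\Lambda(L,\delta)$. Proposition 6 forces $\delta>\delta_M$. By (3),
$$
M>\min\Big\{(32\delta)^{-2},\ \Big(\frac{\log\Lambda}{128\delta}\Big)^{2/3}\Big\}\ge c\Big(\frac{\log\Lambda}\delta\Big)^{2/3}. \qquad ∎
$$

The proof of Proposition 6 starts from two preferences with identical risk values. Thus, for the whole class, even learning the exact risk of every lottery in a fixed menu would not improve the order in Theorem 2.

**Remark 2.** The exponent $2/3$ requires lotteries with many outcomes. A menu of $M$ lotteries with at most $k$ outcomes each involves at most $M(k-1)$ probability levels in $(0,1)$. Take $n=Mk$ in (2). Some $\phi_i$ vanishes at all these levels, so $\psi_i$ and $\bar\psi_i$ are not separated. If the menu $\delta$-resolves $\mathcal S_\Lambda$, it follows that $Mk>\log\Lambda/(8\delta)$.

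Theorem 3 describes the joint dependence on the class size and the accuracy.

**Theorem 3.** *Let $L\ge2$, $0<\delta\le1/4$ and $2\le\Lambda\le1/\delta$. Put*
$$
\Gamma(L,\delta)=\min\{L,\ \delta^{-1/2}+\log L,\ \delta^{-2/3}\}.
$$
*Then*
$$
\frac{c\,\Gamma(L,\delta)}{\log(1/\delta)}\le M_\Lambda(L,\delta)\le C\,\Gamma(L,\delta)\log^{3/2}(1/\delta).
$$

*Proof of Theorem 3.* Here $J+1$ and $D$ are at most $C\log(1/\delta)$. Distinct members of $\mathcal S_\Lambda$ are not proportional. Propositions 1, 5 and 4 therefore give the upper bound for the three terms of $\Gamma$, respectively.

Let $M=M_\Lambda(L,\delta)$. Proposition 7 gives
$$
M\ge\frac{c\min\{L,\delta^{-1/2}\}}{\log(1/\delta)}. \tag{4}
$$
If $\delta>\delta_M$, then (3) gives $M\ge c\delta^{-2/3}$. If $\delta\le\delta_M$, then $M\le\delta^{-2}$, and Proposition 6 forces $L<(800M^4+1)^{4M}$. This yields $\log L\le CM\log(1/\delta)$. In both cases,
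$$
M\ge\frac{c\min\{\log L,\delta^{-2/3}\}}{\log(1/\delta)}. \tag{5}
$$
The two minima in (4) and (5) sum to at least $\Gamma(L,\delta)$, which completes the proof. ∎

Up to logarithmic factors, the worst-case menu grows linearly until $L\approx\delta^{-1/2}$. It then stays at $\delta^{-1/2}$ until $L$ is exponential in $\delta^{-1/2}$. After that it grows as $\log L$, and it finally stays at $\delta^{-2/3}$.

The menu of Theorem 2 can be used under the general decision-making model of LLW, without a finite candidate class.

**Corollary 1.** *Let the agent have distortion function $h\in\mathcal S_\Lambda$, and fix a menu of size $M\ge2$ that $\delta$-resolves $\mathcal S_\Lambda$. Suppose that, conditionally on the past, the agent chooses the strictly better of two lotteries with probability at least a known $\bar P>1/2$. Ties may be answered arbitrarily. For $\eta\in(0,1)$, at most*
$$
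C(2\bar P-1)^{-2}M\log M\,\log(M/\eta)
$$
*binary questions from the menu yield $g\in\mathcal S_\Lambda$ with $\|g-h\|_\infty<\delta$, with probability at least $1-\eta$. On this event, a minimizer of $\rho_g$ over any family of $[0,1]$-valued losses is $2\delta$-optimal for $\rho_h$.*

*Proof of Corollary 1.* Run merge sort, which uses at most $s=M\lceil\log_2M\rceil$ comparisons. Decide each comparison by the majority of $\lceil2(2\bar P-1)^{-2}\log(s/\eta)\rceil$ answers. By the Azuma–Hoeffding inequality and the union bound, all strict comparisons are correct with probability at least $1-\eta$. The output is then in nondecreasing order of $\rho_h$.

Return any $g\in\mathcal S_\Lambda$ for which the output is in nondecreasing order of $\rho_g$. On the event above, $h$ is one such function. The menu does not separate $g$ and $h$, so $\|g-h\|_\infty<\delta$. The last assertion follows from $|\rho_g(X)-\rho_h(X)|\le\|g-h\|_\infty$. ∎

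## 5. Conclusion

In this paper, we quantify the finite identifiability theorem of LLW. The worst-case common menu for $L$ admissible candidates has $L/4+O(1)$ lotteries. For coherent distortion functions with slope at most $\Lambda$ and accuracy $\delta\le1/4$, the optimal size has order $(\log\Lambda/\delta)^{2/3}$ when $2\le\Lambda\le\exp(\delta^{-2})$. The lower bounds apply to all bounded lotteries, including stock returns with bounded support. The upper bounds use designed lotteries whose risk values can be very close, so they give no comparable guarantee on the number of questions when the agent's errors depend on the risk gap. We leave open the additive gap of two in Theorem 1 and the logarithmic factors in Theorem 3.
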